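# Computing the Optimal Branching Factor of a Sub-graph for the Maximum Independent Set Problem Is NEXP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Wang, Zhang and Liu generate a branching rule of minimum branching factor for a given sub-graph in the maximum independent set problem. For a sub-graph with $r$ vertices, they solve an integer program of size $2^{O(r)}$ or its linear programming (LP) relaxation. In this paper, we show how far this step can be accelerated in the worst case when the sub-graph is part of the input. Comparing the optimal factor with a threshold of the form $k^{1/M}$ is NEXP-complete, so optimal rules cannot be generated in singly exponential time unless EXP = NEXP. For the LP relaxation the same question is EXP-complete, and its deterministic time complexity is $2^{\Theta(r)}$ unconditionally. We also give a scheme with additive error $\epsilon$ whose running time is doubly exponential in $1/\epsilon$, and prove that error $r^{-\delta}$ is already NEXP-hard for every $\delta>0$. All lower bounds hold on 3-regular graphs, for both complexity measures of the original method.

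## 1. Introduction

A branching algorithm for the maximum independent set (MIS) problem inspects a small part of the graph and splits the search into cases. Its running time is governed by the branching factors of the rules that it uses. These rules have traditionally been found by hand, as in the $O(1.1996^n)$ algorithm of Xiao and Nagamochi [18]. Computer search for rules goes back at least to Gramm et al. [10].

Gao, Wang, Zhang and Liu [8] made the design of a rule an exact optimization problem. Given a sub-graph $R$ with $r$ vertices, they tabulate its relevant configurations and solve a weighted set covering problem to obtain the smallest branching factor $\gamma^*$. For larger instances they use the LP relaxation, whose value we denote by $\gamma_{\rm LP}$. Clinch et al. [5] use related integer and linear programs, and interpret fractional solutions as randomized rules. Larger sub-graphs allow better rules, so the reach of this approach depends on how its cost grows with $r$.

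However, we know of no lower bound on this cost. Set covering is NP-hard in general, but the instances that arise here are very special: they have exponential size and a description of polynomial length. The size of the table gives no lower bound for computing $\gamma^*$ either, since an algorithm need not write the table down.

In this paper, we prove the bounds in Table 1. The upper bounds hold for all graphs, and the lower bounds hold already for 3-regular graphs. None of them uses the exponential time hypothesis, which recent manuscripts claim to refute (see [14]).

| Task | Upper bound | Lower bound |
|---|---|---|
| Decide $\gamma^*\le k^{1/M}$ | nondeterministic time $2^{O(r)}$ | NEXP-hard; time $2^{\Omega(r)}$ |
| Decide $\gamma_{\rm LP}\le k^{1/M}$ | time $2^{O(r)}$ | EXP-hard; time $2^{\Omega(r)}$ |
| Find $\gamma^*$ within $\epsilon$ | time $2^{(r+1)^{O(1/\epsilon)}}$ | NEXP-hard for $\epsilon=r^{-\delta}$; $\Pi_2^p$-hard for a small constant $\epsilon$ |

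*Table 1: The cost of optimal branching. Time is deterministic unless stated otherwise, and polynomial factors are omitted.*

The main tool is an identity (Theorem 4.3). Take a set system that is described by a circuit and whose sets split into a bounded number of pairwise disjoint families. We build a sub-graph of size linear in the circuit for which
$$(\gamma^*)^M=\tau+K,\qquad (\gamma_{\rm LP})^M=\tau_f+K .$$
Here $\tau$ and $\tau_f$ are the integral and fractional covering numbers, and $M,K$ are known integers.

The closest earlier hardness results concern minimizing a formula in disjunctive normal form (DNF) from its truth table. This is NP-hard by a theorem of Masek, and is also hard to approximate [1, 7]. Those reductions use the zeros of the function to forbid unwanted clauses. A branching table has no zeros. Every clause is allowed, and a clause becomes cheaper whenever it fixes another vertex, including an auxiliary vertex of the reduction. We remove this advantage by masking the auxiliary vertices with bits supplied from the boundary. The idea of masking comes from private circuits [11].

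The passage from NP to NEXP for instances described by circuits is classical [15], and exact positive linear programming is P-complete [17]. Komusiewicz and Morawietz [13] proved $\Sigma_2^p$-hardness for a different question about data reduction for MIS. Finally, our objective has the same form as the expectation threshold of Kahn and Kalai [12], and our averaging argument is in the spirit of Talagrand's spread measures [16].

Section 2 fixes the notation. Section 3 turns a circuit into a sub-graph, and Section 4 determines its optimal branching factor. Section 5 derives the complexity bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. The optimal branching problem

We follow [8]. Let $R$ be an induced sub-graph of $G$ with $r$ vertices, at least one of which has degree at least 3 in $G$. Its boundary $\partial R$ consists of the vertices with a neighbor outside $R$. For $s\subseteq\partial R$, let $\alpha_s$ be the largest size of an independent set $I$ of $R$ with $I\cap\partial R=s$. If $s$ is not independent, then $\alpha_s=-\infty$.

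**Definition 2.1 (Branching table).** An independent set $s\subseteq \partial R$ is *relevant* if $\alpha_s>\alpha_{s'}$ for all $s'\subsetneq s$. Its *row* is the family of sets $I$ attaining $\alpha_s$. The table consists of the rows of all relevant $s$.

The table is called the boundary-grouped MISs in [8]. An optional further pruning is also described there. It does not affect our lower bounds (Appendix A).

A *clause* $c$ is a nonempty set of literals on distinct vertices of $R$, read as a conjunction. It *covers* a row if some member of the row satisfies it. Let $V(c)$ be its set of vertices and $T(c)$ the set of those with a positive literal. The branch of $c$ deletes $X(c)=V(c)\cup N(T(c))$ and reduces a measure $\rho$ by $\Delta\rho(c)=\rho(G)-\rho(G\setminus X(c))$. Throughout, $\rho$ is either of the two measures of [8],
$$\rho_1(G)=|V(G)|,\qquad \rho_2(G)=\sum_{v}\max\{0,d(v)-2\}.$$
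Clauses with $\Delta\rho(c)=0$ are excluded.

**Definition 2.2 (Optimal branching factor).** A *valid rule* is a vector $x$ with entries $x_c\in\{0,1\}$ such that $\sum_{c\text{ covers }S}x_c\ge1$ for every row $S$. A *fractional rule* allows $x_c\in[0,1]$. The *weight* of $x$ at $\gamma\ge 1$ is $\sum_c x_c\gamma^{-\Delta\rho(c)}$. The least $\gamma$ at which some valid rule has weight at most 1 is $\gamma^*$. The corresponding value for fractional rules is $\gamma_{\rm LP}$.

Branching on one vertex of degree at least 3 shows that $1\le\gamma_{\rm LP}\le\gamma^*\le2$. Restricting to the candidate clauses of [8] changes neither value, because each useful clause extends to a candidate that covers the same rows.

In a 3-regular graph,
$$\Delta\rho_1(c)=|X(c)|,\qquad \Delta\rho_2(c)=|N[X(c)]|. \tag{2.1}$$
Both are monotone and subadditive in $c$, and a single literal contributes at most 10.

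### 2.2. Set systems described by circuits

A Boolean circuit $C(e,v)$ describes a set system in which the element named $e$ belongs to the set named $v\in\{0,1\}^n$ if $C(e,v)=1$. We then write $e\in v$. The size $|C|$ counts inputs and gates, which have fan-in at most two.

The system is *total* if every element belongs to some set. It is *$d$-colorable* if the sets can be given $d$ colors so that any two intersecting sets have different colors. In that case every element belongs to at most $d$ sets. We write $\tau$ for the minimum size of a cover and $\tau_f$ for the minimum total weight of a fractional cover.

## 3. From Circuits to Sub-graphs

In this section, $C$ describes a total set system. We are also given functions $u_1(v),\dots,u_L(v)$, each equal to one bit of $v$ or to the sum of two bits. Arithmetic on bits is modulo 2.

We construct a sub-graph whose boundary selects an element $e$ and whose interior selects a set $v\ni e$. The bits $u_j(v)$ are displayed in *registers*, and the rest of the computation is masked.

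### 3.1. Masking the computation

Extend $C$ so that $u_1,\dots,u_L$ appear on distinct wires. Rewrite it with gates $Z=X$, $Z=X+1$, $Z=X+Y$ and $Z=XY$, where $X,Y$ are distinct wires and every wire feeds at most two gates. The size is $O(|C|+L)$.

We translate the gate equations and the equation "output $=1$" into constraints on three distinct variables. Each constraint is a parity equation or a not-all-equal (NAE) constraint. Some variables are designated as *masks*.

**Step 1: shares.** Replace each wire $X$ by $X'+X''$, where $X',X''$ are new variables and $X''$ is a mask. For a gate $Z=XY$, introduce a variable $w$ with the equation $w=ab$ for each of the four pairs $a\in\{X',X''\}$, $b\in\{Y',Y''\}$. The gate equation becomes linear in these four variables and $Z',Z''$.

**Step 2: products.** The equation $w=ab$ holds if and only if neither of the pairs
$$(f,g)=(w,\ a+w),\qquad (f,g)=(b+w,\ 1+a+b+w) \tag{3.1}$$
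equals $(1,1)$. Indeed, for $a=0$ this says $w=0$, and for $a=1$ it says $w=b$. For each pair introduce a mask $\mu$, variables $\mu_1,\mu_2$, the linear equations $\mu_1=\mu+f+1$ and $\mu_2=\mu+g+1$, and the constraint ${\rm NAE}(\mu,\mu_1,\mu_2)$. These replace $w=ab$.

**Step 3: linear equations.** Every linear equation obtained so far has the form $a_1+\dots+a_q=\beta$ with $2\le q\le 6$. Introduce a mask $z_0$ and variables $z_1,\dots,z_{q-1}$, and replace the equation by
$$z_{i-1}+a_i+z_i=0\quad(1\le i<q),\qquad z_{q-1}+a_q+z_0=\beta .$$

**Step 4: registers.** For each $j$, add a register variable $U_j$ and the *register constraint* $U_j+u_j'+u_j''=0$.

The *inputs* of the resulting system are all the masks and the shares $X'$ of the input wires that carry $e$. An assignment of the inputs is therefore equivalent to a pair $(e,\omega)$, where $\omega$ is the vector of masks. By construction, the solutions extending $(e,\omega)$ correspond bijectively to the sets $v\ni e$. We denote them by $\sigma(e,v,\omega)$. They satisfy $U_j=u_j(v)$.

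**Lemma 3.1.** Fix $e\in v$ and choose $\omega$ uniformly at random. Then $\sigma(e,v,\omega)$ has the following properties, with absolute implicit constants.

1. Every non-register variable takes each value with probability at least $1/4$.
2. Every non-register constraint takes each of its satisfying assignments with probability at least $1/8$. A register constraint takes each of its two satisfying assignments with $U_j=u_j(v)$ with probability $1/2$.
3. Every variable lies in $O(1)$ constraints and depends on $O(1)$ masks. Every mask affects $O(1)$ variables.

*Proof.* The values of all wires are fixed by $(e,v)$. Hence each share is uniform, and shares of distinct wires are independent. This settles the shares and the register constraints, and shows that each product $w$ equals 1 with probability $1/4$.

The pairs in (3.1) are $(ab,\,a(1+b))$ and $((1+a)b,\,(1+a)(1+b))$. Each takes each of the values $00,01,10$ with probability at least $1/4$. The mask $\mu$ is independent of the pair. So $\mu_1$ and $\mu_2$ are uniform, and each of the six NAE assignments has probability at least $1/8$.

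In Step 3, each $z_{i-1}$ is the new mask $z_0$ plus a function of $a_1,\dots,a_q$. It is therefore uniform and independent of $a_i$. Each value of $(z_{i-1},a_i)$ has probability at least $1/8$ and determines the third variable of the constraint.

Finally, each original equation gives rise to $O(1)$ variables and constraints. They depend only on the masks of its wires and the masks created for it. Each wire occurs in $O(1)$ original equations. ∎

### 3.2. The 3-regular graph

We use a variant of the standard reduction from satisfiability [9]. The sub-graph $R$ has three kinds of parts.

* **Rings.** Each variable $z$ has a cycle of length $2\ell_z$, with $\ell_z\ge3$ odd. Its vertices are labeled 0 and 1 alternately, so antipodal vertices have different labels.
* **Triangles.** For each constraint on $(z_1,z_2,z_3)$ and each assignment $(\beta_1,\beta_2,\beta_3)$ that it forbids, there is a triangle $t_1t_2t_3$. The vertex $t_i$ is joined to a vertex labeled $\beta_i$ on the ring of $z_i$.
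* **Boundary pairs.** Each input $z$ has two adjacent vertices $b_z^0,b_z^1$. The vertex $b_z^\beta$ is joined to a vertex labeled $1-\beta$ on the ring of $z$.

Among the forbidden assignments of a parity or NAE constraint, each variable is 0 as often as it is 1. Thus each ring receives equally many edges at the two labels. We attach these edges to distinct ring vertices that form antipodal pairs, and join every remaining antipodal pair by a chord. For non-register variables we take $\ell_z=O(1)$. All registers have $\ell_z=\ell$, where the odd number $\ell\ge 3$ is a parameter.

The vertices $b_z^\beta$ now have degree 2, and all others have degree 3. To obtain $G$, give each $b_z^\beta$ a private neighbor outside $R$ and join these neighbors in a cycle. Then $G$ is simple and 3-regular, $\partial R=\{b_z^\beta\}$, and
$$|C|\le r\le |V(G)|=O(|C|+\ell L).$$

We next determine the table. An independent set $s\subseteq\partial R$ is a partial assignment of the inputs, with $b_z^\beta\in s$ meaning $z=\beta$. Given an assignment of all variables, call a triangle vertex $t_i$ *available* if $z_i\ne\beta_i$.

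**Lemma 3.2.** Every independent $s\subseteq\partial R$ is relevant, and $\alpha_s=\alpha_\emptyset+|s|$. The members of its row are obtained by choosing a solution that extends $s$ and taking the union of

* the set $s$,
* the vertices of each ring whose label is the value of its variable, and
* one available vertex from each triangle.

*Proof.* An independent set contains at most one vertex of each triangle. It contains at most $\ell_z$ vertices of the ring of $z$, with equality only for the two label classes. Hence $\alpha_s\le |s|+\sum_z\ell_z+\#\text{triangles}$.

In the case of equality, the label classes define an assignment. It extends $s$, and it avoids every forbidden assignment because every triangle has an available vertex. Conversely, every set described in the statement is independent and attains the bound. Since the set system is total, every $s$ extends to a solution. Thus $\alpha_s=\alpha_\emptyset+|s|$, which implies relevance. ∎

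A row is *full* if $s$ assigns all inputs. We write $S(e,\omega)$ for the full rows. A member of $S(e,\omega)$ *uses* $v$ if it comes from the solution $\sigma(e,v,\omega)$.

### 3.3. Canonical clauses

For a register $U_j$ and a bit $\beta$, we define a clause $K_{j,\beta}$. On the ring of $U_j$, it is positive at label $\beta$ and negative at label $1-\beta$. On the four triangles of the register constraint, it has the literals in Table 2, where $t_1$ is the vertex joined to the ring of $U_j$.

| Forbidden value of $(U_j,u_j',u_j'')$ | Literals in $K_{j,0}$ | Literals in $K_{j,1}$ |
|---|---|---|
| $100$ or $111$ | $t_1,\ \neg t_2,\ \neg t_3$ | $\neg t_1$ |
| $010$ or $001$ | $\neg t_1$ | $t_1,\ \neg t_2,\ \neg t_3$ |

*Table 2: The literals on each triangle of a register constraint.*

Each $K_{j,\beta}$ has $2\ell+8$ literals, and $K_{j,0}\cap K_{j,1}=\emptyset$. The *canonical clause* of a set $v$ is
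$$c_v=\bigcup_{j=1}^L K_{j,u_j(v)} .$$
By Lemma 3.2, if $e\in v$ then $c_v$ covers every row whose partial assignment extends to some $(e,\omega)$.

The set $X(K_{j,\beta})$ consists of the $2\ell+8$ vertices of the clause. It has eight further neighbors: four triangle vertices, and four vertices on the rings of $u_j'$ and $u_j''$. These sets are disjoint for distinct $j$. By (2.1),
$$\Delta\rho(K_{j,\beta})=W,\qquad \Delta\rho(c_v)=LW, \tag{3.2}$$
where $W=2\ell+8$ for $\rho_1$ and $W=2\ell+16$ for $\rho_2$.

The next lemma is the purpose of the masks. The fraction of rows that a clause covers through $v$ decays exponentially in its number of literals outside $c_v$.

**Lemma 3.3.** There is an absolute constant $\theta\in[7/8,1)$, independent of $\ell$, such that for every clause $c$ and all $e\in v$,
$$\Pr_\omega\big[\text{some member of }S(e,\omega)\text{ uses }v\text{ and satisfies }c\big]\le\theta^{|c\setminus c_v|}.$$
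The probability is 0 if $c\setminus c_v$ has a literal on a register ring.

*Proof.* Members that use $v$ agree with $c_v$ on all register rings, which proves the last claim. Assume now that $c\setminus c_v$ has no literal on these rings. To each literal of $c\setminus c_v$ we assign an event of probability at least $1/8$ on which the literal is false in every member that uses $v$.

* *A literal on a non-register ring or a boundary pair.* Its truth is determined by one variable, and one value of that variable makes it false. Lemma 3.1(1) applies.
* *A literal on a triangle of a non-register constraint.* Flipping the $i$-th bit of the forbidden assignment gives a satisfying assignment under which only $t_i$ is available. Each of these three assignments has probability at least $1/8$, and one of them falsifies the literal.
* *A literal on a register triangle whose forbidden assignment has $U_j\ne u_j(v)$.* The assignment obtained by flipping the first bit has probability $1/2$ and forces $t_1$. It falsifies $\neg t_1,t_2,t_3$, which are the literals outside $c_v$.
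* *A literal on a register triangle whose forbidden assignment has $U_j=u_j(v)$.* Flipping the second or third bit forces $t_2$ or $t_3$, each with probability $1/2$. Every literal except $\neg t_1\in c_v$ is false in one of these cases.

Each event concerns one variable or one constraint. By Lemma 3.1(3), it depends on $O(1)$ masks and shares a mask with fewer than $D$ other events, for an absolute constant $D$. We can therefore choose at least $|c\setminus c_v|/D$ events with pairwise disjoint sets of masks. They are independent, and all must be avoided. Take $\theta=(7/8)^{1/D}$. ∎

## 4. Set Covering via Optimal Branching

In this section, we choose the registers so that no rule improves on the best rule made of canonical clauses. Lemma 3.3 controls clauses that fix too much. A linear code will control clauses that fix too little.

### 4.1. The choice of registers

Let $n\ge3$ and $L=2n$. Take as registers the linear forms $v_i$ and $v_i+v_{i+1}$, with indices modulo $n$. For a set $P$ of registers, let ${\rm rk}(P)$ be its rank over $\mathbb F_2$.

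**Lemma 4.1.** Every $P$ satisfies ${\rm rk}(P)\ge|P|/2$. If $P\ne\emptyset$ and ${\rm rk}(P)<n$, then ${\rm rk}(P)\ge(|P|+1)/2$.

*Proof.* The cases $P=\emptyset$ and ${\rm rk}(P)=n$ are immediate. Otherwise, regard the forms $v_i$ as the spokes of a wheel and the forms $v_i+v_{i+1}$ as its rim edges. A component of $P$ with $p\ge2$ vertices contributes $p-1$ to the rank, and no component spans the wheel.

A component containing the hub has at most $p-1$ spokes and $p-2$ rim edges. Any other component is a path or the whole rim. In all cases it has at most $2p-3$ edges. Summing over the components gives $|P|\le2\,{\rm rk}(P)-1$. ∎

Fix an integer $d\ge2$. We choose constants that depend only on $d$, in the following order.

* An integer $\nu\ge2$ with $\sqrt\theta+d(1-1/d)^\nu<1$.
* The numbers $\lambda=\theta^{1/\nu}$ and $\eta=\log_2\frac{2}{1+\lambda}$. They satisfy $0<\eta<1/2$ and $\lambda\le2^{-\eta}$.
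* An odd $\ell\ge3$ with $W\ge240/\eta$.
* An integer $h\ge3$ with $1-2^{-h}\ge2^{-\eta/4}$.

Put $M=2nW$, so that $\Delta\rho(c_v)=M$ by (3.2).

We distribute the cost of an arbitrary clause among the sets. Define $y(c,v)=0$ if $c\setminus c_v$ has a literal on a register ring, and $y(c,v)=\lambda^{|c\setminus c_v|}$ otherwise. The probability in Lemma 3.3 is then at most $y(c,v)^\nu$.

**Lemma 4.2.** Let $2^{n-\eta/4}\le k\le2^n$ and $\gamma=k^{1/M}$. Every clause $c$ satisfies
$$\sum_{v\in\{0,1\}^n}y(c,v)\le k\,\gamma^{-\Delta\rho(c)} .$$

*Proof.* Note that $\gamma\le2^{1/(2W)}$. We may assume that the sum is positive. Let $P$ be the set of registers whose rings carry a literal of $c$, and let $n_1={\rm rk}(P)$. These literals prescribe values $u_j(v)=\beta_j$ for $j\in P$. The vectors $v$ with $y(c,v)>0$ form an affine space $\mathcal A$ of size $2^{n-n_1}$.

Suppose first that $n_1=n$, so that $\mathcal A=\{v\}$. We have $\Delta\rho(c)\le M+10|c\setminus c_v|$ and $\gamma^{10}\le2^{5/W}\le2^\eta\le1/\lambda$. Hence $k\gamma^{-\Delta\rho(c)}\ge\lambda^{|c\setminus c_v|}$, as required.

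Now suppose that $n_1<n$. Let $Q$ be the set of $j\notin P$ for which $c$ meets $K_{j,0}\cup K_{j,1}$. For each $j\in Q$, choose $\beta_j$ such that $c$ meets $K_{j,\beta_j}$. Let $m_0$ be the number of literals of $c$ outside
$$\bigcup_{j\in P}K_{j,\beta_j}\ \cup\ \bigcup_{j\in Q}(K_{j,0}\cup K_{j,1}).$$
For $j\in Q$, the literals of $c$ in $K_{j,0}\cup K_{j,1}$ lie on four triangles, so there are at most 12 of them. Subadditivity gives $\Delta\rho(c)\le W|P|+120|Q|+10m_0$. By the choice of $W$,
$$\gamma^{\Delta\rho(c)}\le2^{|P|/2+\eta(|Q|+m_0)/4}. \tag{4.1}$$

For every $v\in\mathcal A$, the $m_0$ literals lie outside $c_v$. Each $j\in Q$ with $u_j(v)\ne\beta_j$ contributes at least one further literal outside $c_v$. Let $n_2={\rm rk}(P\cup Q)$. Then $Q$ contains $n_2-n_1$ forms that are independent uniform bits when $v$ is uniform on $\mathcal A$. Therefore
$$\sum_v y(c,v)\le2^{n-n_1}\lambda^{m_0}\Big(\frac{1+\lambda}2\Big)^{n_2-n_1}\le2^{\,n-(1-\eta)n_1-\eta n_2-\eta m_0}. \tag{4.2}$$

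Multiplying (4.1) and (4.2) gives $\gamma^{\Delta\rho(c)}\sum_vy(c,v)\le2^{n-E}$, where
$$E=(1-\eta)\Big(n_1-\frac{|P|}2\Big)+\eta\Big(n_2-\frac{|P|+|Q|}2\Big)+\frac{\eta|Q|}4+\frac{3\eta m_0}4 .$$
All four terms are nonnegative by Lemma 4.1. If $P\ne\emptyset$, the first is at least $(1-\eta)/2\ge\eta/4$. If $P=\emptyset$, then $|Q|+m_0\ge1$ because $c$ is nonempty. In both cases $E\ge\eta/4$, so $2^{n-E}\le k$. ∎

### 4.2. The exact value of the branching factor

**Theorem 4.3.** Fix $d\ge2$ and either measure, and let $W,h$ be as above. Let $C$ describe a total $d$-colorable set system with sets named by $\{0,1\}^{n_0}$. In polynomial time one can construct a 3-regular graph $G$ and a sub-graph $R$ with $|C|\le r\le|V(G)|=O_d(|C|)$ such that
$$(\gamma^*)^M=\tau+K,\qquad(\gamma_{\rm LP})^M=\tau_f+K,$$
where $M=2W(n_0+h)$ and $K=(2^h-1)2^{n_0}$.

*Proof.* We first pad the system. The new sets are the pairs $(v,z)$ with $z\in\{0,1\}^h$, so their names have $n=n_0+h$ bits. The new elements are the triples $(e,v',z')$. If $z'=0$, the triple belongs to those sets $(v,0)$ with $e\in v$. Otherwise it belongs only to $(v',z')$.

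The padded system is total and $d$-colorable, and has a circuit of size $O_d(|C|)$. Its covering numbers $\tau'=\tau+K$ and $\tau_f'=\tau_f+K$ satisfy
$$2^{n-\eta/4}\le K<\tau_f'\le\tau'\le2^n .$$
Apply Section 3 to it, with the registers of Section 4.1. From now on, $e$ and $v$ refer to the padded system.

*Upper bounds.* Take an optimal integral or fractional cover, and give each clause $c_v$ the coefficient of $v$. Every row extends to some $(e,\omega)$, so this is a valid or fractional rule. Its weight is $\tau'\gamma^{-M}$ or $\tau_f'\gamma^{-M}$. Thus $(\gamma^*)^M\le\tau'$ and $(\gamma_{\rm LP})^M\le\tau_f'$.

*Lower bounds.* Let $2^{n-\eta/4}\le k\le 2^n$, and let $x$ be a fractional rule of weight at most 1 at $k^{1/M}$. We claim that $\tau_f'\le k$, and that $\tau'\le k$ if $x$ is integral. Applying the claim with $k=\max\{\gamma^M,2^{n-\eta/4}\}$, for $\gamma=\gamma_{\rm LP}$ and for $\gamma=\gamma^*$, completes the proof because $\tau_f'>2^{n-\eta/4}$.

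Define
$$y_v=\sum_cx_c\,y(c,v),\qquad\pi_v=\sum_cx_c\,y(c,v)^\nu .$$
Lemma 4.2 gives $\sum_vy_v\le k$. Fix $e$ and average the covering constraints of the rows $S(e,\omega)$ over $\omega$. Lemma 3.3 and a union bound over $v\ni e$ give
$$\sum_{v\ni e}\pi_v\ge1 . \tag{4.3}$$
Since $y_v\ge\pi_v$, the vector $(y_v)$ is a fractional cover. Hence $\tau_f'\le k$.

Suppose now that $x$ is integral. Put
$$A=\{v:y_v\ge1\},\qquad B=\{v:1-1/d\le y_v<1\}.$$
If $v\in B$, every selected clause has $y(c,v)<1$, and hence $y(c,v)\le\lambda$. It follows that $\pi_v\le\lambda^{\nu-1}y_v\le\sqrt\theta$. If $v\notin A\cup B$, integrality gives $\pi_v\le y_v^\nu\le(1-1/d)^\nu$.

An element lies in at most $d$ sets. By (4.3) and the choice of $\nu$, it must therefore lie in a set of $A$ or in two sets of $B$. Two such sets have different colors. So $A\cup B$ remains a cover after the largest color class of $B$ is deleted, and
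$$\tau'\le|A|+(1-1/d)|B|\le\sum_vy_v\le k .$$
∎

> **Example: a triangle.** Take the three edges of a triangle as elements and its three vertices as sets, together with one empty set. This system is 3-colorable, with $\tau=2$ and $\tau_f=3/2$. The resulting sub-graph has $\gamma^*=(K+2)^{1/M}$ and $\gamma_{\rm LP}=(K+3/2)^{1/M}$.

## 5. The Complexity of Optimal Branching

In this section, we apply the construction to three families of set systems, one for each level of precision.

### 5.1. Exact computation

The *threshold problem* for $\gamma^*$ takes $G$, $R$, a positive integer $k$ in binary and a positive integer $M$ in unary. It asks whether $\gamma^*\le k^{1/M}$. The threshold problem for $\gamma_{\rm LP}$ is defined in the same way. We begin with the usual encoding of a computation as a tiling.

**Lemma 5.1.** Let $\mathcal L\in{\rm NTIME}(2^{O(m)})$. From a word $\mathbf x$ of length $m$, one can compute in polynomial time an integer $\Lambda$ and a circuit of size $O(m)$. The circuit describes a total $O(1)$-colorable set system for which $\tau\le\Lambda^2$ if and only if $\mathbf x\in\mathcal L$. If $\mathcal L\in{\rm DTIME}(2^{O(m)})$, the same equivalence can also be ensured for $\tau_f$.

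*Proof.* Choose a deterministic one-tape machine such that $\mathbf x\in\mathcal L$ if and only if it accepts $\mathbf x\#\mathbf w$ for some binary word $\mathbf w$ of length $2^{am}$, where $a$ is a constant. In the deterministic case, take $\mathbf w$ empty instead. We may assume that the machine halts on these inputs within $2^{O(m)}$ steps, never moves left of its initial cell, and then keeps its halting configuration.

Write configurations over a finite alphabet $\Sigma$, with the state attached to the scanned symbol. Each symbol of the next configuration is a function $F$ of three consecutive symbols. A *tile* is a triple $(s_1,s_2,s_3)\in\Sigma^3$. It has left label $(s_1,s_2)$, right label $(s_2,s_3)$, bottom label $s_3$ and top label $F(s_1,s_2,s_3)$.

Let $\Lambda=2^{O(m)}$ exceed both the length of $\mathbf x\#\mathbf w$ and twice the running time. In a $\Lambda\times\Lambda$ grid, a tile is *permitted* at a cell under the following conditions.

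* Its bottom label does not carry the rejecting state.
* In the leftmost column, its left label consists of two blanks.
* In the lowest row, its bottom label is the corresponding symbol of the initial configuration. Both bits are allowed at the positions of $\mathbf w$.

In a tiling with matching labels, the bottom labels of grid row $i=0,1,\dots$ spell the configuration at time $i$, shifted $i$ places to the right. Hence a permitted tiling exists if and only if $\mathbf x\in\mathcal L$.

The sets of our system are the pairs (cell, tile). There are two kinds of elements.

* For each cell $p$, one element belongs to the sets $(p,t)$ with $t$ permitted at $p$.
* Let $p'$ be the right or upper neighbor of $p$, and let $\chi$ be a possible label of their common side. One element belongs to the sets $(p,t)$ where $t$ shows $\chi$ on that side, and to the sets $(p',t)$ where $t$ does not show $\chi$ on that side.

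The elements of the first kind force total weight at least $\Lambda^2$. At weight exactly $\Lambda^2$, a fractional cover is a probability distribution on permitted tiles at each cell. The elements of the second kind then say that $\Pr_p[\chi]\ge\Pr_{p'}[\chi]$ for all $\chi$. Equivalently, neighboring cells induce the same distribution on their common side. Thus integral covers of size $\Lambda^2$ are exactly the permitted tilings.

A tile is determined by its left and bottom labels. If $\mathbf w$ is empty, induction from the lower left corner shows that each of these distributions is concentrated on one tile. Every fractional cover of weight $\Lambda^2$ is then integral.

Every element belongs to some set. Coloring $(p,t)$ by $t$ and the parities of the coordinates of $p$ shows that the system is $4|\Sigma|^3$-colorable. Unused set names denote empty sets, and unused element names denote copies of one fixed element. Testing membership takes a constant number of increments and comparisons of $O(m)$-bit numbers, and one lookup in the $m$ symbols of $\mathbf x$. Each of these takes $O(m)$ gates. ∎

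**Theorem 5.2.** For either measure, the following hold.

1. The threshold problem for $\gamma^*$ is NEXP-complete, and that for $\gamma_{\rm LP}$ is EXP-complete. Both remain so on 3-regular graphs.
2. The threshold problem for $\gamma_{\rm LP}$ can be solved in time $2^{O(r)}$ times a polynomial in the input length.
3. There is $\kappa>0$ such that no deterministic algorithm solves either problem on all 3-regular graphs in time $2^{\kappa r}$ times a polynomial in the input length.

*Proof.* There are at most $2^r$ rows and $3^r$ clauses. They can be listed, along with the covering relation, in time $2^{O(r)}{\rm poly}(|G|)$. For $\gamma^*$ we guess a valid rule, and for $\gamma_{\rm LP}$ we solve the linear program. Appendix B shows that the weight can be compared with 1 exactly within the stated time. This proves part 2 and both membership claims.

Combine Lemma 5.1 with Theorem 4.3, using $k=\Lambda^2+K$. Every language in ${\rm NTIME}(2^{O(m)})$ reduces to the problem for $\gamma^*$, and every language in ${\rm DTIME}(2^{O(m)})$ reduces to both problems. The reductions take polynomial time and have $r=O(m)$. By padding, these classes contain an NEXP-complete and an EXP-complete language, respectively. This proves part 1.

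By the time hierarchy theorem, some language lies in ${\rm DTIME}(2^{2m})$ but not in ${\rm DTIME}(2^m)$. Its reduction has $r\le am$ for a constant $a$. An algorithm as in part 3 with $\kappa=1/(2a)$ would decide it in time $2^{m/2}{\rm poly}(m)$, a contradiction. ∎

An optimal rule determines $\gamma^*$. Hence no algorithm generates optimal rules in time $2^{{\rm poly}(|G|)}$ unless EXP = NEXP. For the relaxation, writing down the whole linear program is optimal up to the constant in the exponent.

### 5.2. Approximation

We first show that a fixed precision can be reached in singly exponential time. The method is the standard combination of partial enumeration and the greedy algorithm.

**Theorem 5.3.** For every rational $0<\epsilon\le1$, a valid rule with branching factor at most $\gamma^*+\epsilon$ can be computed in time $2^{(r+1)^{O(1/\epsilon)}}$ times a polynomial in the input length.

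*Proof.* Put $H=r+1$. On at most $2^r$ rows, the greedy algorithm for weighted set covering has ratio at most $1+\ln2^r\le H$ [4].

Consider each $g=1+j\epsilon/2\le3$ with $j=0,1,\dots$, and each family of at most $H^{4/\epsilon}$ clauses. Complete the family to a valid rule greedily, using the costs $g^{-\Delta\rho(c)}$. Return a rule of weight at most 1 at $g$, for the smallest $g$ at which one is found. The running time is as stated.

Take an optimal rule and write $w_c=(\gamma^*)^{-\Delta\rho(c)}$ for its clauses, so that $\sum_c w_c\le 1$. Since $\gamma^*\le2$, we have $(\gamma^*)^{1+\epsilon/4}\le\gamma^*+\epsilon/2$. Hence one of the values $g$ satisfies $(\gamma^*)^{1+\epsilon/4}\le g\le\gamma^*+\epsilon$.

At most $H^{4/\epsilon}$ clauses have $w_c\ge H^{-4/\epsilon}$, so they form one of the families tried. Every other clause of the optimal rule has cost at most $w_c^{1+\epsilon/4}\le w_c/H$ at $g$. These clauses cover the remaining rows, so the greedy completion costs at most the sum of their values $w_c$. The total weight at $g$ is at most 1. ∎

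For the lower bound we use the following form of the PCP theorem, due to Ben-Sasson et al. [3] and refining [2]. Every language in ${\rm NTIME}(2^m)$ has a verifier that runs in time ${\rm poly}(m)$, uses $b=O(m)$ random bits, and makes $q=O(1)$ nonadaptive queries to a binary proof. For a member, some proof is always accepted. For a nonmember, every proof is accepted with probability at most $1/2$.

**Theorem 5.4.** For either measure, every language in ${\rm NTIME}(2^m)$ reduces in polynomial time to computing $\gamma^*$ on 3-regular graphs with additive error $\epsilon=\Theta(1/m)$. For every fixed $\delta>0$, computing $\gamma^*$ on these graphs with additive error $r^{-\delta}$ is NEXP-hard.

*Proof.* We use a two-sided version of the conflict graph of Feige et al. [6]. The sets are the triples $(i,\zeta,a)$ of a side $i\in\{0,1\}$, a random string $\zeta\in\{0,1\}^b$ and answers $a\in\{0,1\}^q$. Thus $n_0=1+b+q$.

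A triple gets a private element if its answers are rejected or give two values to one proof position. Two triples get an element that belongs only to them in either of these cases:

* they have the same side and the same random string, but different answers;
* they have opposite sides and give different values to some proof position.

Unused element names again denote copies of one fixed element. The system is total and has a circuit of size ${\rm poly}(m)$. Coloring by $(i,a)$ shows that it is $2^{q+1}$-colorable.

Let $J$ be the complement of a cover. It contains at most one triple for each $(i,\zeta)$. For a member of the language, a correct proof gives such a $J$ with $|J|=2\cdot2^b$.

Conversely, suppose that $|J|>\frac32\cdot2^b$. Then more than half of the strings $\zeta$ occur in $J$ on both sides. For each of them the two answers coincide. Since triples on opposite sides do not conflict, the answers for all these strings are mutually consistent. They define a proof that is accepted with probability greater than $1/2$.

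Thus $\tau=2^{n_0}-2^{b+1}$ for members, and $\tau$ is larger by at least $2^{b-1}=2^{n_0-q-2}$ for nonmembers. Apply Theorem 4.3. As $\tau+K\le2^{n_0+h}$, the values of $(\gamma^*)^M$ in the two cases differ by a factor of at least $1+2^{-q-h-2}$. Since $M=O(m)$ and $\gamma^*\ge1$, the values of $\gamma^*$ differ by $\Omega(1/m)$.

For the second claim, start from an NEXP-complete language in ${\rm NTIME}(2^m)$ and add unused gates until $r\ge m^{2/\delta}$. Then $r^{-\delta}\le m^{-2}$, which is less than a third of the gap for large $m$. ∎

Consequently, a scheme with running time $2^{{\rm poly}(|G|,1/\epsilon)}$ would imply EXP = NEXP. Even time $2^{2^{o(1/\epsilon)}{\rm poly}(|G|)}$ would imply ${\rm NTIME}(2^m)\subseteq{\rm DTIME}(2^{2^{o(m)}})$. Unless this inclusion holds, the bound $2^{2^{O(\epsilon^{-1}\log r)}}$ of Theorem 5.3 is optimal up to the factor $\log r$ in the top exponent.

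### 5.3. Constant precision

Finally, we show that it is hard even to tell whether the sub-graph needs any branching.

**Theorem 5.5.** There is a constant $\gamma_0>1$ such that, for either measure, it is $\Pi_2^p$-hard to distinguish $\gamma^*=1$ from $\gamma_{\rm LP}\ge\gamma_0$ on 3-regular graphs.

*Proof.* Consider a quantified formula $\forall\mathbf x\,\exists\mathbf w\ \phi(\mathbf x,\mathbf w)$. The sets are the pairs $v=(\beta,\mathbf w)$ with $\beta\in\{0,1\}$. Each assignment $\mathbf x$ is an element. It belongs to $(0,\mathbf 0)$ and to every $(1,\mathbf w)$ for which $\phi(\mathbf x,\mathbf w)$ holds. One additional element $e_1$ belongs only to $(1,\mathbf 0)$. This system is total. Apply Section 3 with $\ell=3$ and the single register $u_1(v)=\beta$.

If the formula is true, every element belongs to a set with $\beta=1$. The clause $K_{1,1}$ then covers every row, so $\gamma^*=1$.

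If the formula is false, some element $e_0$ belongs only to $(0,\mathbf0)$. Choose $i\in\{0,1\}$ and $\omega$ uniformly. By Lemma 3.3, a clause $c$ covers $S(e_i,\omega)$ with probability at most
$$\tfrac12\big(\theta^{|c\setminus K_{1,0}|}+\theta^{|c\setminus K_{1,1}|}\big).$$
The clauses $K_{1,0}$ and $K_{1,1}$ are disjoint and have 14 literals each. So this quantity is at most $\theta_1=(1+\theta)/2$, and also at most $\theta^{|c|-14}$. Use the first bound when $|c|\le28$ and the second otherwise. In both cases the probability is at most $\theta_1^{|c|/28}\le\theta_1^{\Delta\rho(c)/280}$.

Put $\gamma_0=\theta_1^{-1/280}$. Averaging the covering constraints shows that every fractional rule has weight at least 1 at $\gamma_0$. The weight is strictly decreasing in $\gamma$, so $\gamma_{\rm LP}\ge\gamma_0$. ∎

Thus, unless the polynomial hierarchy collapses, neither factor can be computed within $(\gamma_0-1)/3$ in polynomial time, even with an oracle for the MIS problem itself.

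## 6. Conclusion

We have shown that the covering problems of optimal branching can express the covering number of any total, boundedly colorable set system described by a circuit, with linear overhead. In the worst case, the LP relaxation therefore needs exponential time, and the integer program needs more than singly exponential time unless EXP = NEXP. Accepting a fixed error in the branching factor restores a singly exponential bound.

These results concern the generation of one rule on a growing sub-graph. They give no bound on the size of the search tree. They are also consistent with the good performance observed in [8] on sub-graphs with tens of vertices, since our constants $\kappa$ and $\gamma_0-1$ are very small.

Two questions remain open. Our graphs contain triangles, and we do not know whether the bounds persist at large girth or after the usual rewriting rules have been exhausted. We also do not know whether the time in Theorem 5.3 can be reduced to $f(\epsilon)\,2^{O(r)}$ for some function $f$.

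## Appendix A. Pruning with nearest neighbor information

Let $G_s=G\setminus(V(R)\cup N(s))$. The enhanced pruning of [8] may discard a boundary configuration $s$ in favor of $s'\ne s$ when
$$\alpha_s+\alpha(G_s\setminus G_{s'})\le\alpha_{s'},$$
where $\alpha(\cdot)$ is the independence number.

This never discards a full row of our construction. Suppose that $s$ is full. By Lemma 3.2, the inequality forces $s'$ to be full as well, with $\alpha_{s'}=\alpha_s$. Then $s'$ contains a vertex that is not in $s$. The private outside neighbor of this vertex lies in $G_s\setminus G_{s'}$, so the left side is at least $\alpha_s+1$, a contradiction.

Our lower bounds on branching factors use only full rows, and our rules made of canonical clauses cover all rows. Hence Theorem 4.3 and all the hardness results hold unchanged under this pruning.

## Appendix B. Exact comparison of weights

Let $\xi=k^{1/M}$. Let $x$ be a valid rule or a vertex of the polytope of fractional rules. By Cramer's rule, its entries have a common denominator $D$ with $2^{O(r)}$ bits. The number
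$$\psi=D\,\xi^{\rho(G)}\Big(\sum_cx_c\,\xi^{-\Delta\rho(c)}-1\Big)$$
is an integer polynomial in $\xi$. It is therefore an algebraic integer of degree at most $M$, and all its conjugates have absolute value at most $B=D(3^r+1)k^{\rho(G)}$.

If $\psi\ne0$, its norm is a nonzero integer, so $|\psi|\ge B^{-(M-1)}$. Consequently, the weight of $x$ at $\xi$ either equals 1 or differs from 1 by at least $B^{-M}$.

Replace each cost $\xi^{-\Delta\rho(c)}$ by a rational number within $3^{-r-1}B^{-M}$ of it. This changes the weight of every fractional rule by at most $B^{-M}/3$. Hence the true weight of a valid rule, or the true LP optimum, is at most 1 if and only if its rounded counterpart is at most $1+B^{-M}/2$.

The bit length of the rounded costs is $2^{O(r)}$ times a polynomial in the input length. Since rational linear programs can be solved in polynomial time, this gives the upper bounds in Theorem 5.2.
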